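\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\e}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\adj}{\operatorname{adj}}

\begin{document}

\begin{center}
{\Large The $H^{\infty}$-control problem for the heat equation\\[2pt]
with a supercritical Hardy potential: a distance criterion}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent Abstract. We consider the heat equation with potential $\lambda|x|^{-2}+a(x)$ in a bounded smooth domain of $\R^N$, $N\ge3$, containing the pole. Here $\lambda$ exceeds the Hardy constant, and $a$ is bounded and radial near the pole. The disturbance and the control act in open sets at geodesic distances $d_1>0$ and $d_2>0$ from the pole. Let $\gamma_\e$ be the optimal $H^\infty$ level with state feedback when the potential is truncated at scale $\e$. We prove that $\e\log(1+\gamma_\e)\to\kappa(d_2-d_1)_+$, with $\kappa=\kappa(N,\lambda)>0$, and that for $d_2<d_1$ finitely many fixed actuators keep the level bounded. These statements hold along all $\e\to0$ if the domain is star-shaped about the pole or if $\lambda<N^2/4$. In general they hold outside a set of $\e$ of arbitrarily small logarithmic density. For the untruncated equation with zero initial state, if $d_2>d_1$ there is a disturbance for which no control yields a finite energy solution. If $d_2<d_1$ and the domain is star-shaped about the pole, a bounded causal controller with access to the disturbance always yields one. In strictly star-shaped domains, the same alternative holds for the untruncated equation with Dirichlet boundary control.

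\section{Introduction}

In $H^\infty$-control one looks for a stabilizing controller under which the map from an unknown disturbance to the output has a small $L^2$ operator norm. The problem goes back to Zames \cite{Zames}. It was solved by Riccati equations in \cite{DGKF} for finite dimensional systems and in \cite{KPC} for infinite dimensional ones. Marinoschi \cite{Mar} treated parabolic systems with unbounded control operators and applied the theory to the potential $\lambda/|x|^2$ with $\lambda<H_N:=(N-2)^2/4$. Cazacu, Marinoschi and Rugin\u{a} \cite{CMR} reached the critical value $\lambda=H_N$ and included a convection term.

The value $H_N$ is usually regarded as the end of the theory. For $\lambda>H_N$, positive solutions blow up instantaneously \cite{BG}. Ervedoza \cite{Erv} proved that a control supported away from the pole cannot stabilize the regularized equations at a uniformly bounded cost. Biccari and Zuazua \cite{BiZ} obtained the analogous result for a singularity on the boundary. Well-posedness and controllability survive in radially symmetric situations if the low spherical harmonics are excluded from the data \cite{VZ}, \cite{VanZ}.

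The negative results of \cite{Erv} and \cite{BiZ} use initial states concentrated at the pole. The $H^\infty$ problem of \cite{Mar} is different, because the system starts at rest and is excited only in a prescribed set $\omega_1$. We show that this problem can be solvable for every $\lambda>H_N$, with a control set $\omega_2$ that is as small as we please and neither touches nor surrounds the pole. What matters is which of $\omega_1$ and $\omega_2$ is closer to the pole.

The mechanism is visible on one mode. An explosive mode with eigenvalue $k^2$ is coupled to the disturbance with strength about $e^{-kd_1}$ and to the control with strength about $e^{-kd_2}$, where $d_i$ is the geodesic distance from the pole to $\omega_i$. Compensating the disturbance on this mode should therefore cost $e^{k(d_2-d_1)}$. There are three obstacles to a proof.
\begin{itemize}
\item The number of unstable modes tends to infinity as the truncation is removed, and their eigenvalues may collide.
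\item For $\lambda\ge N^2/4$ the low harmonics include functions that change sign, and we need sharp lower bounds for their influence on sets that may be hidden from the pole.
\item For the untruncated equation the compensation must be exact at all complex frequencies, and it must be causal.
\end{itemize}

Several ingredients are borrowed. Testing with the first eigenfunction is the idea of \cite{Erv}, the splitting into low and high harmonics comes from \cite{VZ}, \cite{VanZ}, and the weighted estimates follow Agmon \cite{Agmon}. Gramians of the unstable part are classical in robust stabilization \cite{Glover}. Our criterion is a parabolic counterpart of the causality rule of feedforward noise cancellation \cite{NE}, and a link between tracking problems for the heat and wave equations was used in \cite{BPZ}. Here the wave equation enters through Tataru's uniqueness theorem \cite{Tat}, which we combine with a theorem of Ahlfors and Heins \cite{AH} to handle the second obstacle. To our knowledge, the distance criterion and the growth rate of the optimal level are new.

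Section \ref{Prel} formulates the problem and lists the known results that we use. Section \ref{Main} contains the hypotheses and the main theorem, which describes the optimal level for the truncated potentials. Sections \ref{Sing} and \ref{Bdry} treat the untruncated equation, with distributed and boundary controls, respectively. Their existence statements require that the control set be visible from the pole.

\section{Statement of the problem and preliminaries\label{Prel}}

Let $\Omega\subset\R^N$, $N\ge3$, be a bounded connected open set with smooth boundary $\Gamma$ and $0\in\Omega$. For $0\le\e\le1$ we use the truncation of \cite{BG},
\[
V_\e(x)=\frac{\lambda}{\max\{|x|,\e\}^2},
\]
and consider the system
\begin{align}
&y_t-\Delta y-V_\e y-a(x)y=\chi_{\omega_1}w+\chi_{\omega_2}u &&\text{in }(0,\infty)\times\Omega,\label{sys}\\
&y=0\ \text{ on }(0,\infty)\times\Gamma,\qquad y(0)=0,\qquad z=(y,u).\label{sys2}
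\end{align}
Here $w$ is the disturbance, $u$ the control and $z$ the output. We set $H=L^2(\Omega)$, $W=L^2(\omega_1)$, $U=L^2(\omega_2)$, and denote by $B_1\in L(W,H)$, $B_2\in L(U,H)$ the extensions by zero. By Hardy's inequality, the operators $A_\e=\Delta+V_\e+a$ are uniformly bounded from $H_0^1(\Omega)$ to $H^{-1}(\Omega)$. For $\e>0$, $A_\e$ is self-adjoint in $H$ with compact resolvent.

\begin{definition}
\textrm{Let $\e>0$. If $F\in L(H,U)$ and $A_\e+B_2F$ generates an exponentially stable semigroup, let $G_F:L^2(\R_+;W)\to L^2(\R_+;H\times U)$ be the map $w\mapsto z$ for $u=Fy$. The optimal level is $\gamma_\e=\inf_F\|G_F\|$.}
\end{definition}

Thus $\gamma_\e$ is the threshold for the existence of a nonnegative stabilizing solution of the Riccati equation
$A_\e P+PA_\e-P(B_2B_2^*-\gamma^{-2}B_1B_1^*)P+I=0$; see \cite{KPC}, \cite{Mar}. For $\e=0$ and $\lambda>H_N$, the existence of a trajectory is itself part of the control problem.

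\begin{definition}
\textrm{An energy solution of $y'=A_0y+f$, $y(0)=0$, on $(0,T)$, $T\le\infty$, is a solution belonging to $L^2(0,T;H_0^1(\Omega))\cap W^{1,2}(0,T;H^{-1}(\Omega))$.}
\end{definition}

\textit{Notation and known results.} We write $\B_r=\{|x|<r\}$, $x=r\theta$ with $\theta\in\mathbb S^{N-1}$, and $\C_+=\{\re s>0\}$. For a connected open set $D$, $\dist_D$ is the infimum of the lengths of paths in $D$. We put
\[
d(x)=\dist_\Omega(0,x),\qquad d_i=\inf_{\omega_i}d,\quad i=1,2.
\]
Then $|\nabla d|\le1$ and $d(x)\ge|x|$, with equality if the segment $[0,x]$ lies in $\Omega$. Spaces are complexified when needed, $\langle\cdot,\cdot\rangle$ is the \emph{bilinear} duality pairing, and $\|\cdot\|_2$ is the norm of $H$. We shall use the following facts.

\begin{itemize}
\item[$(R_1)$] (Elliptic unique continuation.) An $H^1_{loc}$ solution of $\Delta v+qv=0$, $q\in L^\infty$, in a connected open set is zero if it vanishes on a nonempty open subset.

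\item[$(R_2)$] (Tataru \cite{Tat}; see \cite{LL}, Section 3.) Let $q\in L^\infty(D)$, and let $v\in H^1_{loc}(\R\times D)$ solve $v_{tt}=\Delta v+qv$. If $v=0$ on $(-\infty,T)\times O$, with $O\subset D$ open and nonempty, then $v=0$ where $t+\dist_D(x,O)<T$.

\item[$(R_3)$] (\cite{AH}; \cite{Boas}, Chapters 6 and 7.) Let $f$ be holomorphic and polynomially bounded in a half-plane $\re k>k_0$, with values in a Hilbert space. Set
$\tau(f)=-\limsup_{k\to+\infty}k^{-1}\log\|f(k)\|$.
Then $\tau(f)$ is the infimum of the support of the inverse Laplace transform of $f$. If $f\not\equiv0$ is scalar, then $k^{-1}\log|f(k)|\to-\tau(f)$ as $k\to+\infty$ outside a Borel set $\mathcal K\subset[1,\infty)$ with $\int_{\mathcal K}dk/k<\infty$.

\item[$(R_4)$] (Varadhan's formula; see \cite{Nor}.) The Dirichlet heat kernel of a connected open set $D$ satisfies $t\log p_D(t,x,x')\to-\dist_D(x,x')^2/4$ as $t\to0$, uniformly on compact subsets of $D\times D$.

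\item[$(R_5)$] (Corona theorem \cite{Car}.) If $h_0,\dots,h_I$ are bounded and holomorphic in $\C_+$ and $\inf\sum|h_i|^2>0$, then $\sum g_ih_i=1$ for some bounded holomorphic $g_i$.
\end{itemize}

We record a consequence of $(R_4)$. Let $E,E'\subset D$ be compact, $L>\max_{E\times E'}\dist_D$, and $c\ge0$. For all large $k$, every $v\in H^1(D)$ with $v\ge0$ and $(k^2+c-\Delta)v\ge0$ satisfies
\begin{equation}
v\ge e^{-Lk}\int_Ev\,dx\quad\text{on }E'.\label{vara}
\end{equation}
Indeed, the maximum principle gives $v\ge e^{-t(k^2+c)}\int_Dp_D(t,\cdot,x')v(x')dx'$, and we take $t=L/(2k)$.

\section{The main result\label{Main}}

Our hypotheses are the following.

\begin{itemize}
\item[$(i_1)$] $\lambda>H_N$, and $a\in L^\infty(\Omega)$ is real and radial in a neighborhood of $0$.
\item[$(i_2)$] $\omega_1,\omega_2\subset\Omega$ are nonempty and open, and $d_1>0$, $d_2>0$.
\end{itemize}

\noindent Some statements also use a visibility condition:

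\begin{itemize}
\item[$(i_3)$] $d_2=\inf\{|x|;\ x\in\omega_2,\ [0,x]\subset\Omega\}$.
\end{itemize}

Hypothesis $(i_1)$ covers the coefficient $a=a_0\chi_{\Omega_0}$ of \cite{Mar} when $0\notin\partial\Omega_0$. Condition $(i_3)$ holds for every $\omega_2$ if $\Omega$ is star-shaped about $0$, and in every domain if $d_2<\dist(0,\Gamma)$.

Let $\kappa^2$, with $\kappa\ge0$, be the top of the spectrum of $\Delta+\lambda\max\{|x|,1\}^{-2}$ in $L^2(\R^N)$. Since $H_N$ is the optimal Hardy constant, $\kappa>0$.

\begin{theorem}\label{Th}
Assume $(i_1)$ and $(i_2)$.

(a) We have $\liminf_{\e\to0}\e\log\gamma_\e\ge\kappa(d_2-d_1)$. In particular, $\gamma_\e\to\infty$ if $d_2>d_1$.

(b) For each $p\in(0,\log2)$ there is a Borel set $\mathcal E\subset(0,1]$, with $\int_{\mathcal E\cap[t,2t]}d\e/\e\le p$ for all $t>0$, such that
\begin{equation}
\lim_{\e\to0,\ \e\notin\mathcal E}\e\log(1+\gamma_\e)=\kappa\,(d_2-d_1)_+ .\label{rate}
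\end{equation}
If $d_2<d_1$, then moreover
\begin{equation}
\limsup_{\e\to0,\ \e\notin\mathcal E}\gamma_\e<\infty,\label{bdd}
\end{equation}
and (\ref{bdd}) remains true if the feedbacks must take values in a suitable finite dimensional space $U_0\subset U$ independent of $\e$.

(c) If $(i_3)$ holds, or if $\lambda<N^2/4$, then (b) holds with $\mathcal E=\emptyset$.
\end{theorem}

\noindent\textbf{Proof} of Theorem \ref{Th}. We begin by removing the potential from the harmonics responsible for the blow-up. Let $Y_1,\dots,Y_M$ be a real orthonormal basis of the spherical harmonics whose degree $l$ satisfies $H_N+l(l+N-2)\le\lambda$, with $Y_1>0$ constant. If $Y_j$ has degree $l$, set $\nu_j=(\lambda-H_N-l(l+N-2))^{1/2}$. Note that $M=1$ exactly when $\lambda<N^2/4$.

Fix $\rho\in(0,1)$ so small that $\overline{\B}_{4\rho}\subset\Omega$, $a$ is radial in $\B_{4\rho}$, and $4\rho<\min\{d_1,d_2\}$. From now on $0\le\e\le\rho$. Constants may depend on $\rho$, but not on $\e$ or on the spectral parameter. Set
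\[
y_j(r)=\int_{\mathbb S^{N-1}}y(r\theta)Y_j(\theta)d\theta,\qquad
\Pi y=\chi_{\B_\rho}\sum_{j=1}^My_jY_j,\qquad \ell_jy=y_j(\rho),\qquad \ell=(\ell_j)_{j=1}^M,
\]
and
\[
S_\e=\Delta+(V_\e+a)(I-\Pi).
\]
On harmonics of degree $l$, Hardy's inequality holds with the constant $H_N+l(l+N-2)$. We apply it to $(I-\Pi)y$ multiplied by a radial cut-off supported in $\B_\rho$, and obtain $c_0<1$ such that
\begin{equation}
\int_\Omega|V_\e+a|\,|(I-\Pi)y|^2dx\le c_0\int_{\B_\rho}|\nabla y|^2dx+C_0\|y\|_2^2,\qquad y\in H_0^1(\Omega).\label{gard}
\end{equation}
Hence $S_\e$ is self-adjoint and bounded above, uniformly in $\e\in[0,\rho]$. Its relation to $A_\e$ is the following. For $\re s\ge0$ and $y\in H^1_0(\Omega)$,
\begin{equation}
(s-S_\e)y=0\text{ in }\B_\rho\ \text{ and }\ \ell y=0\quad\Longrightarrow\quad\Pi y=0\ \text{ and }\ A_\e y=S_\e y.\label{key}
\end{equation}
Indeed, $\Pi y$ then belongs to $H_0^1(\B_\rho)$ and solves $(s-\Delta)\Pi y=0$ in $\B_\rho$. So the control has to annihilate the $M$ outputs $\ell_jy$. We introduce
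\[
\Psi_j(k)=\Psi_{j,\e}(k)=(k^2-S_\e)^{-1}\ell_j,\qquad\text{so that}\qquad \ell_j(k^2-S_\e)^{-1}f=\langle f,\Psi_j(k)\rangle,
\]
and we write $E_k=e^{(d-\rho)_+\re k}$ and $\|v\|_{(k)}^2=\int_{\B_\rho}(|\nabla v|^2+|k|^2|v|^2)dx$.

\begin{lemma}\label{agmon}
Let $|\arg k|\le\pi/4$, with $|k|$ large. If $|\langle f,v\rangle|\le\|v\|_{(k)}$ for all $v\in H_0^1(\Omega)$, then $y=(k^2-S_\e)^{-1}f$ satisfies $|k|\,\|E_ky\|_2+\|E_k\nabla y\|_2\le C|k|^{1/2}$. In particular,
\begin{equation}
|k|\,\|E_k\Psi_j(k)\|_2+\|E_k\nabla\Psi_j(k)\|_2\le C.\label{up}
\end{equation}
\end{lemma}

\begin{proof}
Let $\alpha=\re k-1$, $\phi=\alpha(d-\rho)_+$ and $v=e^\phi y$. Testing the equation with $e^{2\phi}\bar y$ gives
\begin{equation}
k^2\|v\|_2^2+\|\nabla v\|_2^2-\|v\nabla\phi\|_2^2+2i\operatorname{Im}\!\int_\Omega\bar v\nabla v\cdot\nabla\phi-\int_\Omega(V_\e+a)|(I-\Pi)v|^2=\langle f,\bar v\rangle.\label{id}
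\end{equation}
We multiply by $e^{-i\vartheta}/\cos\vartheta$, where $\vartheta=\arg k$, and take real parts. Outside $\B_\rho$, the integrand coming from the first four terms is at least
\[
(|k|^2-\alpha^2)|v|^2+|\nabla v|^2-2\alpha|\tan\vartheta|\,|v|\,|\nabla v|\ge\frac{(\re k)^2-\alpha^2}{\cos^2\vartheta}|v|^2\ge(\re k)|v|^2 .
\]
In $\B_\rho$ we have $\phi=0$. By (\ref{gard}), $\|v\|_{(k)}^2+|k|\,\|v\|_2^2\le C\|v\|_{(k)}$, so the left-hand side is bounded. Then (\ref{id}) gives $\|\nabla v\|_2^2\le C|k|$. Since $E_k\le Ce^\phi$, the first estimate follows. For (\ref{up}) we use the trace inequality $|\ell_jv|\le C|k|^{-1/2}\|v\|_{(k)}$.
\end{proof}

\begin{lemma}\label{asym}
(i) Let $[0,x_0]\subset\Omega$ and $r_1=|x_0|>\rho$. Every neighborhood of $x_0$ supports real bounded functions $b_1,\dots,b_M$ such that, as $|k|\to\infty$ with $|\arg k|\le\pi/4$,
\begin{equation}
\langle b_i,\Psi_j(k)\rangle=k^{-2}e^{-(r_1-\rho)k}\left(\delta_{ij}+O(|k|^{-1})\right).\label{mom}
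\end{equation}

(ii) For large real $k$, $\|E_k(\Psi_{j,\e}(k)-\Psi_{j,0}(k))\|_2\le Ce^{-2\rho k}$.

(iii) Let $E'\subset\Omega\setminus\B_{4\rho}$ be compact. For large real $k$, we have $\Psi_1(k)\ge0$ outside $\B_{2\rho}$, and
$\Psi_1(k)\ge\exp\left(-(\max_{E'}d+13\rho)k\right)$ on $E'$.
\end{lemma}

\begin{proof}
(i) Let $\Theta\subset\mathbb S^{N-1}$ be open and $\rho<r_1<r_2<r_3$, with $r\theta\in\Omega$ for all $r\le r_3$, $\theta\in\Theta$. For $\eta\in C_0^\infty(\Theta)$ set
\[
f(r)=(\rho r)^{(N-1)/2}\int\Psi_j(r\theta)\eta(\theta)d\theta,\qquad m=\int\eta Y_j\,d\theta .
\]
Moving the angular derivatives onto $\eta$, we find $k^2f-f''=m\delta_\rho+g$ on $(\rho/2,r_3)$. Here $\delta_\rho$ is the Dirac mass and $|f(r)|+|g(r)|\le C\|\Psi_j(r\,\cdot)\|_{L^2(\mathbb S^{N-1})}$, with $\Psi_j$ extended by zero. By (\ref{up}), the $L^2$ norm of $e^{(r-\rho)_+\re k}(|f|+|g|)$ is $O(|k|^{-1})$. If $\zeta\in C_0^\infty(\rho/2,r_3)$ equals $1$ near $[\rho,r_2]$, then
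\[
\zeta f=\frac{e^{-k|\cdot|}}{2k}*\left(m\delta_\rho+\zeta g-2(\zeta'f)'+\zeta''f\right).
\]
For $r\in[r_1,r_2]$ we have $|r-r'|+(r'-\rho)_+\ge r-\rho$, with a fixed positive excess when $r'\in\operatorname{supp}\zeta'$. Therefore
\begin{equation}
f(r)=\frac{e^{-k(r-\rho)}}{2k}\left(m+O(|k|^{-1})\right),\qquad r_1\le r\le r_2.\label{ray}
\end{equation}
Take for $\Theta$ a small cap around $x_0/|x_0|$, and $r_2,r_3$ close to $r_1$. The $Y_j$ are linearly independent on $\Theta$, so there are real $\eta_i\in C_0^\infty(\Theta)$ with $\int\eta_iY_j=\delta_{ij}$. The functions $b_i=2(\rho/r)^{(N-1)/2}\chi_{(r_1,r_2)}(r)\eta_i(\theta)$ satisfy (\ref{mom}).

(ii) In $\B_{4\rho}$, let $\Psi_j^\perp$ be $\Psi_j$ minus its component along $Y_j$. Since $a$ is radial there, $(k^2-S_\e)\Psi_j^\perp=0$ in $\B_{4\rho}$. We multiply $\Psi_j^\perp$ by a radial cut-off supported in $\B_{4\rho}$ and equal to $1$ on $\B_{3\rho}$. The commutator is $O(e^{-2\rho k})$ in $H$ by (\ref{up}), so coercivity gives
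\begin{equation}
\|\Psi_j^\perp\|_{H^1(\B_{3\rho})}\le Ce^{-2\rho k}.\label{perp}
\end{equation}
Now $(k^2-S_\e)(\Psi_{j,\e}-\Psi_{j,0})=(V_\e-V_0)(I-\Pi)\Psi_{j,0}^\perp$, and $V_\e=V_0$ outside $\B_\rho$. Hardy's inequality and Lemma \ref{agmon} give (ii).

(iii) By (\ref{ray}) with $\eta=Y_1$, the mean of $\Psi_1$ on the sphere of radius $r\in[2\rho,4\rho]$ is at least $ck^{-1}e^{-k(r-\rho)}$. By (\ref{perp}) and interior estimates on balls of radius $1/k$, we have $|\Psi_1^\perp|\le Ck^{N/2}e^{-2\rho k}$ on $\partial\B_{2\rho}$. Hence $\Psi_1>0$ on this sphere, and $\Psi_1\ge0$ in $D=\Omega\setminus\overline\B_{2\rho}$ by the maximum principle. For $E=\{3\rho\le|x|\le4\rho\}$ we have $\int_E\Psi_1\ge e^{-3\rho k}$. On $E\times E'$,
\[
\dist_D\le\rho+4\pi\rho+\max_{E'}d-4\rho<\max_{E'}d+10\rho .
\]
We conclude by (\ref{vara}).
\end{proof}

\noindent\textit{Proof} (of Theorem \ref{Th}, continued). We prove (a). Let $\e>0$. If $A_\e\varphi=\mu\varphi$, with $\mu>0$, $\varphi$ real and $\|\varphi\|_2=1$, then testing with $|x|^2\varphi$ gives
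\begin{equation}
\int_\Omega|x|^2\left(|\nabla\varphi|^2+\mu\varphi^2\right)dx=N+\int_\Omega|x|^2(V_\e+a)\varphi^2dx\le C.\label{conc}
\end{equation}
Let $\mu=k^2$ be the largest eigenvalue, and $\varphi>0$. Rescaling the Rayleigh quotient shows that $\e k\to\kappa$.

Let $F$ be a stabilizing feedback and $w(t)=e^{-\mu t}B_1^*\varphi$. Testing (\ref{sys}) with $e^{-\mu t}\varphi$ we get
$\int_0^\infty e^{-\mu t}\langle B_1w+B_2u,\varphi\rangle dt=0$.
Since $\|u\|_{L^2}\le\|G_F\|\,\|w\|_{L^2}$, this implies
\begin{equation}
\gamma_\e\ge\|\varphi\|_{L^2(\omega_1)}/\|\varphi\|_{L^2(\omega_2)}.\label{ratio}
\end{equation}
We have $(k^2-S_\e)\varphi=(V_\e+a)\Pi\varphi$, so Lemma \ref{agmon} gives $\|\varphi\|_{L^2(\omega_2)}\le C\e^{-2}e^{-(d_2-\rho)k}$.

On the other hand, $\varphi\le Ce^{\e^2\Delta}\varphi\le C\e^{-N/2}$, and $\|\varphi\|_{L^2(\B_\rho)}\to1$ by (\ref{conc}). Hence $\int_{\B_\rho}\varphi\ge c\e^{N/2}$. We apply (\ref{vara}) in $\Omega$, with $E=\overline\B_\rho$ and a closed ball $E'\subset\omega_1\cap\{d<d_1+\rho\}$. This gives $\|\varphi\|_{L^2(\omega_1)}\ge c\e^{N/2}e^{-(d_1+2\rho)k}$. Thus $\liminf\e\log\gamma_\e\ge\kappa(d_2-d_1-3\rho)$, and (a) follows as $\rho\to0$.

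\medskip

For the upper bounds we first choose the actuators, separately for large and for bounded frequencies.

\begin{lemma}\label{act}
There are real $b_1,\dots,b_M\in U$ and a Borel set $\mathcal K\subset[1,\infty)$ with $\int_{\mathcal K}dk/k<\infty$, independent of $\e$, such that the matrix $T_\e(k)=e^{(d_2-\rho)k}\left(\langle b_i,\Psi_{j,\e}(k)\rangle\right)_{j,i}$ satisfies
\begin{equation}
|\det T_\e(k)|\ge e^{-16\rho k}\quad\text{for all large real }k\notin\mathcal K.\label{det}
\end{equation}
If $(i_3)$ holds or $M=1$, we can take $\mathcal K=\emptyset$.
\end{lemma}

\begin{proof}
Under $(i_3)$ we use (\ref{mom}) at a point $x_0\in\omega_2$ with $|x_0|<d_2+\rho/M$. If $M=1$, we take for $b_1$ the characteristic function of a closed ball in $\omega_2\cap\{d<d_2+\rho\}$ and use Lemma \ref{asym}(iii).

In the general case, let first $\e=0$. By the spectral theorem, the $\Psi_j$ are holomorphic and polynomially bounded, with values in $H_0^1(\Omega)$, in a whole half-plane $\re k>k_0>0$. Let $c=(c_1,\dots,c_M)\not\equiv0$ be holomorphic and polynomially bounded there, and set $\Psi=\sum c_j\Psi_j$. We claim that
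\begin{equation}
\tau(\Psi|_{\omega_2})\le\tau(c)+d_2-\rho .\label{delay}
\end{equation}
Let $T<\tau(\Psi|_{\omega_2})$, and let $v$ be the inverse Laplace transform, in the variable $k$, of $k^{-m}\Psi$. For $m$ large, $v\in C^2(\R;H_0^1(\Omega))$. It solves $v_{tt}=\Delta v+(V_0+a)v$ in $\R\times D$, where $D=\Omega\setminus\overline\B_\rho$, and it vanishes on $(-\infty,T)\times\omega_2$.

Let $\eta>0$. The last point $x_0$ at which an almost shortest path from $0$ to $\omega_2$ meets $\partial\B_{2\rho}$ satisfies $\dist_D(x_0,\omega_2)<d_2-2\rho+\eta$. By $(R_2)$ and $(R_3)$, $x_0$ has a neighborhood $O$ with $\tau(\Psi|_O)\ge T-d_2+2\rho-\eta$. Formula (\ref{mom}) at $x_0$ gives $|c(k)|\le Ck^2e^{\rho k}\|\Psi(k)\|_{L^2(O)}$ for large real $k$. Hence $\tau(c)\ge T-d_2+\rho-\eta$, which proves (\ref{delay}).

We now choose the $b_i$ one at a time. Let $D_0=1$ and $D_i=\det(\langle b_m,\Psi_j\rangle)_{m,j\le i}$, and suppose that $b_1,\dots,b_{i-1}$ are chosen, with $D_{i-1}\not\equiv0$. Expansion in the last row gives $D_i=\langle b_i,\sum_{j\le i}c_j\Psi_j\rangle$. The cofactors $c_j$ do not depend on $b_i$, and $c_i=D_{i-1}$, so $\tau(c)\le\tau(D_{i-1})$. By (\ref{delay}) and the description of $\tau$ through supports, there is a real $b_i\in U$ with
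\[
\tau(D_i)\le\tau(D_{i-1})+d_2-\rho+\frac{\rho}{2M}.
\]
Thus $\tau(D_M)\le M(d_2-\rho)+\rho/2$. By $(R_3)$, $|\det T_0(k)|\ge2e^{-\rho k}$ for large $k$ outside a set $\mathcal K$ of finite logarithmic measure. Finally, $T_\e(k)$ is bounded by (\ref{up}), and $T_\e(k)-T_0(k)=O(e^{-2\rho k})$ by Lemma \ref{asym}(ii). So (\ref{det}) holds for all $\e\in[0,\rho]$ with the same $\mathcal K$.
\end{proof}

\begin{lemma}\label{low}
Let $s_*>0$. There are an integer $I$ and a finite dimensional space $U_0\subset U$ with the following property. For each $\e\in[0,\rho]$ there are holomorphic functions $h_i,K_i,X_i$ on $\C_+$, $1\le i\le I$, with values in $\C$, $L(W,U_0)$, $L(W,H_0^1(\Omega))$, respectively, and bounded uniformly in $s$ and $\e$, such that
\begin{equation}
(s-A_\e)X_i(s)=h_i(s)B_1+B_2K_i(s),\qquad s\in\C_+,\label{triple}
\end{equation}
and $\sum_i|h_i(s)|^2\ge1/4$ for $|s|\le s_*$.
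\end{lemma}

\begin{proof}
Let $\pi_0$ be the orthogonal projection onto the span $H_*$ of sufficiently many of the first Dirichlet eigenfunctions of $-\Delta$. By (\ref{gard}), $-S_\e+C_0\pi_0$ is uniformly coercive on $H_0^1(\Omega)$. So
\[
R=R_\e(s)=(s-S_\e+C_0\pi_0)^{-1}\in L(H^{-1}(\Omega),H_0^1(\Omega))
\]
is uniformly bounded for $\re s\ge0$ and holomorphic in $s$. By Hardy's inequality and dominated convergence, it is strongly continuous in $(\e,s)$. Define $\mathcal T_\e(s):H_*\times U\to H_*\times\C^M$ by
\[
\mathcal T_\e(s)(v,u)=\left(v-C_0\pi_0R(v+B_2u),\ \ell R(v+B_2u)\right).
\]

This map is onto. Indeed, let $(q,c)\in H_*\times\C^M$ annihilate its range, and put $\psi=R(c\cdot\ell-C_0q)$. Then $\psi=0$ on $\omega_2$ and $q=-\pi_0\psi$, so $(s-S_\e)\psi=c\cdot\ell$. By $(R_1)$, $\psi=0$ outside $\B_\rho$, and by (\ref{key}), $\Pi\psi=0$. Each remaining harmonic component of $\psi$ solves a homogeneous linear differential equation on $(0,4\rho)$ and vanishes for $r>\rho$. Hence $\psi=0$, $q=0$ and $c=0$.

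Fix $(\e_0,s_0)$ with $\re s_0\ge0$, and a right inverse $J$ of $\mathcal T_{\e_0}(s_0)$. Put $h(s)=\det(\mathcal T_\e(s)J)$. For $w\in W$ set
\[
(v,u)=J\adj(\mathcal T_\e(s)J)\left(C_0\pi_0RB_1w,\ -\ell RB_1w\right),\qquad y=R(hB_1w+v+B_2u),
\]
where $\adj$ denotes the adjugate. Then $v=C_0\pi_0y$ and $\ell y=0$. By (\ref{key}), the operators $K(s)w=u$ and $X(s)w=y$ satisfy (\ref{triple}), and $u$ stays in a finite dimensional space determined by $J$. Moreover, $|h|\ge1/2$ near $(\e_0,s_0)$. Finitely many such neighborhoods cover $[0,\rho]\times\{\re s\ge0,\ |s|\le s_*\}$. We let $U_0$ be spanned by the real and imaginary parts of the corresponding controls.
\end{proof}

Next we describe the unstable spectrum. Let $\mu_1(\e)\ge\mu_2(\e)\ge\dots$ be the eigenvalues of $A_\e$, and let $\mathcal N_\e(k)$ be the number of those larger than $k^2$.

\begin{lemma}\label{spec}
(i) Uniformly in $k\ge1/2$ and $0<\e\le\rho$,
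\[
\mathcal N_\e(k)=\frac{\nu_1+\dots+\nu_M}{\pi}\log_+\frac1{k\e}+O(1).
\]

(ii) Let $k_*$ be large and $\mathcal K_*\subset[k_*,\infty)$ a Borel set. Let $\mathcal E_*$ be the set of $\e\in(0,\rho]$ for which $A_\e$ has an eigenvalue $k^2$ with $k\in\mathcal K_*$. Then, with $C$ independent of $k_*$ and $\mathcal K_*$,
\[
\int_{\mathcal E_*\cap[t,2t]}\frac{d\e}{\e}\le C\int_{\mathcal K_*}\frac{dk}{k}\quad\text{for all }t>0.
\]
\end{lemma}

\begin{proof}
(i) The constraint $\ell y=0$ changes the counting function by at most $M$. Under this constraint, the quadratic form splits into its restriction to $\{\Pi y=0\}$ and $M$ radial Dirichlet problems in $\B_\rho$. By (\ref{gard}), the first part has $O(1)$ positive eigenvalues.

By Sturm's theorem, the $j$-th radial problem has as many eigenvalues above $k^2$ as its regular solution $v$, for the parameter $k^2$, has zeros in $(0,\rho)$. In the variable $\xi=\log r$, the function $g=r^{(N-2)/2}v$ solves $g''+qg=0$, where
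\[
q=\nu_j^2-(\lambda-r^2V_\e)+r^2(a-k^2).
\]
The coefficient $q$ is bounded above, and it is negative for $r\le c\e$ and for $r\ge C/k$. So there are $O(1)$ zeros outside the interval $\e\le r\le\min\{\rho,1/k\}$. On this interval $\int|q-\nu_j^2|d\xi\le C$. If $\nu_j>0$, the Pr\"ufer angle gives $\pi^{-1}\nu_j\log_+(1/(k\e))+O(1)$ zeros. If $\nu_j=0$, then $q\le\|a\|_\infty e^{2\xi}$, and comparison with Bessel's equation gives $O(1)$ zeros.

(ii) Let $(\mu,\varphi)$ be as in (\ref{conc}), and let $\psi=\zeta\varphi$, where $\zeta\in C_0^\infty(\B_{2\rho})$ equals $1$ on $\B_\rho$. By (\ref{conc}), the functions $f=(\mu-\Delta-V_\e)\psi$ and $x\cdot\nabla\psi$ are bounded in $H$, and $\mu\|\psi\|_2^2=\mu+O(1)$. Since $x\cdot\nabla V_\e=-2V_\e\chi_{\{|x|>\e\}}$, integration by parts gives
\[
\int_{\B_\e}V_\e\varphi^2dx-\mu\|\psi\|_2^2=\left\langle f,\ x\cdot\nabla\psi+\tfrac{N-2}2\psi\right\rangle=O(1).
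\]
The $\mu_i$ are nonincreasing and locally Lipschitz in $\e$, and $\e\partial_\e V_\e=-2V_\e\chi_{\B_\e}$. By first order perturbation theory, for a.e.\ $\e$ there is a normalized eigenfunction $\varphi$ with $\e\mu_i'=-2\int_{\B_\e}V_\e\varphi^2$. Therefore $\e\mu_i'\le-\mu_i$ wherever $\mu_i\ge k_*^2$.

It follows that the contribution of the $i$-th branch to $\mathcal E_*\cap[t,2t]$ has logarithmic measure at most twice that of the part of $\mathcal K_*$ swept by $\sqrt{\mu_i}$. Put $t'=\min\{2t,\rho\}$. As $\e$ runs over $[t,t']$, a given $k$ is swept by at most $\mathcal N_t(k/2)-\mathcal N_{t'}(k)$ branches. By (i), this number is bounded.
\end{proof}

The last two lemmas turn compensation at the unstable eigenvalues into a state feedback.

\begin{lemma}\label{interp}
Let $\Sigma\subset[1,\mu_*]$ be a finite set with at most $n$ points in each interval $[t,16t]$. Let $\Phi$ be a Banach space valued function of class $C^n$, with $\|s^i\Phi^{(i)}(s)\|\le e^{\alpha\sqrt s}$ for $s\ge1$, $0\le i\le n$. Then there is a holomorphic function $K$ on $\C_+$, equal to $\Phi$ on $\Sigma$, such that
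\[
\sup_{\C_+}\|K\|\le C(n,\alpha)\ \text{ if }\alpha<0,\qquad
\sup_{\C_+}\|K\|\le C(n)(1+\log\mu_*)e^{\alpha\sqrt{\mu_*}}\ \text{ if }\alpha\ge0 .
\]
\end{lemma}

\begin{proof}
Take $\zeta\in C_0^\infty(1/2,2)$ with $\sum_t\zeta(s/t)=1$ for $s\ge1$, where $t$ runs over $1,2,4,\dots$. Let
\[
\beta_t(s)=\prod_{\mu\in\Sigma\setminus[t/4,4t]}\frac{s-\mu}{s+\mu}.
\]
Then $|\beta_t|\le1$ on $\C_+$. Since $\sum_{\mu\in\Sigma}\min\{\mu/t,t/\mu\}\le C(n)$, the functions $s^i(1/\beta_t)^{(i)}$, $i\le n$, are bounded by $C(n)$ on $[t/2,2t]$.

Let $q_t$ be the Lagrange polynomial in the variable $t/(s+t)$ which interpolates $\zeta(s/t)\Phi(s)/\beta_t(s)$ on $\Sigma\cap[t/4,4t]$. Its degree is less than $n$, and $|t/(s+t)|\le1$ on $\C_+$. Divided differences are bounded by derivatives on the convex hull of the nodes. So Newton's formula bounds $q_t$ on $\C_+$ by $C(n)$ times the maximum of $e^{\alpha\sqrt s}$ on $[t/2,2t]\cap[1,\mu_*]$. We take $K=\sum_{t\le2\mu_*}\beta_tq_t$.
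\end{proof}

\begin{lemma}\label{feed}
Let $\e>0$, $\widehat A=A_\e+2I$, and let $U_0\subset U$ be a closed subspace. Let $K:\C_+\to L(W,U_0)$ be holomorphic, with $\|K\|\le\beta$, $\beta>0$. Assume that the range of $B_1+B_2K(\mu)$ is orthogonal to $\ker(\mu-\widehat A)$ for every eigenvalue $\mu\ge1$ of $\widehat A$. Then there is $F\in L(H,U_0)$ which exponentially stabilizes $A_\e$, with $\|G_F\|\le C(1+\beta)$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
We regard $B_2$ as an operator on $U_0$. Let $\pi_+$ be the spectral projection of $\widehat A$ for $[1,\infty)$. On the finite dimensional space $\pi_+H$ define
\[
Q_i=\int_0^\infty e^{-t\widehat A}\pi_+B_iB_i^*e^{-t\widehat A}dt,\qquad i=1,2.
\]
We have $Q_2\le I/2$, and $Q_1>0$ by $(R_1)$. The operator on $L^2(\R_+;W)$ with transfer function $K$ has norm at most $\beta$. Its adjoint maps $e^{-\mu t}v$ to $e^{-\mu t}K(\mu)^*v$. By assumption, the adjoint therefore maps $B_2^*e^{-t\widehat A}\varphi$ to $-B_1^*e^{-t\widehat A}\varphi$ for all $\varphi\in\pi_+H$. Hence $Q_1\le\beta^2Q_2$.

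Set $\gamma^2=2\beta^2$, $Q=Q_2-\gamma^{-2}Q_1>0$ and $P=Q^{-1}\pi_+$. Then $P\ge2\pi_+$, and the Lyapunov equations for $Q_1$, $Q_2$ give
\[
\widehat AP+P\widehat A=P(B_2B_2^*-\gamma^{-2}B_1B_1^*)P.
\]
With $u=Fy:=-B_2^*Py$ we obtain
\[
\frac d{dt}(Py,y)_H+4(Py,y)_H+\|u\|_U^2=2(w,B_1^*Py)_W-\gamma^{-2}\|B_1^*Py\|_W^2\le\gamma^2\|w\|_W^2 .
\]
This bounds the $L^2$ norms of $u$ and $\pi_+y$ by $\gamma\|w\|_{L^2}$. On $(I-\pi_+)H$ we have $A_\e\le-I$, so $\|(I-\pi_+)y\|_{L^2}\le\|w\|_{L^2}+\|u\|_{L^2}$. For $w=0$ and an arbitrary initial state, the same two observations give exponential decay.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th}, concluded]
We apply the constructions of Lemmas \ref{agmon}--\ref{spec} with $a+2$ in place of $a$, that is, to $\widehat A=A_\e+2I$. Let $\Sigma$ be the set of eigenvalues of $\widehat A$ in $[1,\infty)$. By Lemma \ref{spec}(i), used with one fixed value of $\rho$, there is $n$ such that for small $\e$ the set $\Sigma$ has at most $n$ points in each interval $[t,16t]$. This $n$ does not change when we decrease $\rho$. Set
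\[
\alpha=d_2-d_1+17(n+1)\rho .
\]

Take $b_i$, $\mathcal K$ and $T=T_\e$ from Lemma \ref{act}. For $s=k^2$, define
\[
B^0c=\sum_ic_ib_i\quad(c\in\C^M),\qquad \Lambda=e^{(d_2-\rho)k}\,\ell(s-S_\e)^{-1}B_1 .
\]
Let $\sigma\in C^\infty(\R)$ satisfy $\sigma(t)=1/t$ for $|t|\ge1$. For large real $s$, put
\[
\Phi_\infty(s)=-e^{16\rho k}\,\sigma\!\left(e^{16\rho k}\det T\right)B^0\adj(T)\Lambda .
\]
By (\ref{up}), $\|T\|\le C$ and $\|\Lambda\|\le Ce^{(d_2-d_1)\re k}$ for large $s\in\C_+$. Cauchy's estimates on discs of radius $1$ give the same bounds for their derivatives on the real axis. Consequently $\|s^i\Phi_\infty^{(i)}(s)\|\le Ce^{\alpha k}$ for $i\le n$.

If $k\notin\mathcal K$, then $\Phi_\infty=-B^0T^{-1}\Lambda$ by (\ref{det}). In that case $\ell(s-S_\e)^{-1}(B_1+B_2\Phi_\infty(s))=0$, and (\ref{key}) shows that $\Phi=\Phi_\infty$ satisfies
\begin{equation}
(B_1+B_2\Phi(s))W\subset(s-\widehat A)H_0^1(\Omega).\label{range}
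\end{equation}

Let $k_*$ be large, and apply Lemma \ref{low} with $s_*=3k_*^2$. We add $b_1,\dots,b_M$ to $U_0$. The function $\Phi_0=\sum\overline{h_i}K_i/\sum|h_i|^2$ satisfies (\ref{range}) on $[1,3k_*^2]$, and its derivatives there are bounded uniformly in $\e$. Let
\[
\Phi=\zeta\Phi_0+(1-\zeta)\Phi_\infty,
\]
where $\zeta$ is smooth, $\zeta=1$ for $s\le k_*^2$ and $\zeta=0$ for $s\ge2k_*^2$.

Let $\mathcal E_*$ be the set associated with $\mathcal K_*=\mathcal K\cap[k_*,\infty)$ in Lemma \ref{spec}(ii). For $\e\notin\mathcal E_*$, relation (\ref{range}) holds at every point of $\Sigma$. Lemmas \ref{interp} and \ref{feed} then provide a stabilizing feedback $F_\e\in L(H,U_0)$. Since $\e^2\max\Sigma\to\kappa^2$, we get, as $\e\to0$ outside $\mathcal E_*$,
\begin{equation}
\limsup\|G_{F_\e}\|<\infty\ \text{ if }\alpha<0,\qquad\limsup\e\log(1+\|G_{F_\e}\|)\le\kappa\alpha_+ .\label{fin}
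\end{equation}

Finally, take a sequence $\rho_m\to0$, $m\ge1$. If $d_2<d_1$, choose $\rho_1$ so that $\alpha<0$. By Lemma \ref{spec}(ii), for each $m$ we can take $k_*$ so large that $\mathcal E_*$ has logarithmic measure at most $2^{-m}p$ in every interval $[t,2t]$. Let $\mathcal E$ be the union of these sets. Then (\ref{fin}) and (a) give (b). In the cases listed in (c), $\mathcal K$ is empty for every $\rho$, and so is $\mathcal E$.
\end{proof}

\begin{remark}
\textrm{The lower bound (\ref{ratio}) uses only the component $u$ of the output. So Theorem \ref{Th} holds for any output with $\|z\|^2=\|C_1y\|^2+\|u\|_U^2$ and $C_1$ bounded, as in \cite{Mar}. We claim no uniform bound for $\|F_\e\|$ or for the response to nonzero initial states, so there is no conflict with \cite{Erv}. We do not know whether $\mathcal E$ can always be taken empty. For $d_1=d_2$, (\ref{rate}) gives subexponential growth outside $\mathcal E$ but does not decide boundedness.}
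\end{remark}

\section{The case of the untruncated potential\label{Sing}}

We now take $\e=0$. The controller is of full information type: it may use the past and present values of $w$.

\begin{theorem}\label{Th0}
Assume $(i_1)$ and $(i_2)$, and let $\e=0$.

(a) Let $d_2<d_1$ and assume $(i_3)$. Then there are a finite dimensional space $U_0\subset U$ and a bounded, causal, time invariant linear operator $\mathcal C:L^2(\R_+;W)\to L^2(\R_+;U_0)$ with the following property. For every $w$, system (\ref{sys})--(\ref{sys2}) with $u=\mathcal Cw$ has a unique energy solution on $\R_+$, and
\[
\|y\|_{L^2(\R_+;H_0^1(\Omega))}+\|u\|_{L^2(\R_+;U)}\le C\|w\|_{L^2(\R_+;W)}.
\]

(b) Let $d_2>d_1$, and let $w=\chi_O$, where $O$ is an open ball with $\overline O\subset\omega_1\cap\{d<d_2\}$. Then, for any $T\in(0,\infty)$ and any $u\in L^2(0,T;U)$, the system has no energy solution on $(0,T)$.
\end{theorem}

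\begin{proof}[Proof of (a)]
We use the notation of Section \ref{Main}, with the original coefficient $a$. With $R$ and $\pi_0$ from the proof of Lemma \ref{low}, let $J(s)=I-C_0\pi_0R(s)$ on $H_*$, and
\[
\beta=\det J,\qquad G=\beta R+C_0R\adj(J)\pi_0R.
\]
The function $G$, with values in $L(H,H_0^1(\Omega))$, and the scalar function $\beta$ are bounded and holomorphic on $\C_+$. Moreover, $(s-S_0)G=\beta I$, and $\beta(s)\to1$ as $|s|\to\infty$.

By $(i_3)$, there is $x_0\in\omega_2$ with $[0,x_0]\subset\Omega$ and $r_1=|x_0|<d_1$. Take $b_i\in U$ from Lemma \ref{asym}(i), let $B^0c=\sum c_ib_i$, and set
\[
T(s)=se^{(r_1-\rho)\sqrt s}\,\ell G(s)B_2B^0,\qquad\Lambda(s)=se^{(r_1-\rho)\sqrt s}\,\ell G(s)B_1 .
\]
By (\ref{mom}), $T(s)\to I$ as $|s|\to\infty$ in $\C_+$. By (\ref{up}), $\|\Lambda(s)\|\le C|s|e^{(r_1-d_1)\re\sqrt s}$ for large $|s|$. So both functions are bounded on $\C_+$. Define
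\[
h_0=\beta\det T,\qquad K_0=-\beta B^0\adj(T)\Lambda,\qquad X_0=G\left((\det T)B_1-B_2B^0\adj(T)\Lambda\right).
\]
Then $\ell X_0=0$, and by (\ref{key}) this triple satisfies (\ref{triple}). Also $|h_0(s)|\ge1/2$ for $|s|\ge s_*$, if $s_*$ is large.

We add the triples given by Lemma \ref{low} for this $s_*$, and include the $b_i$ in $U_0$. By $(R_5)$, $\sum_{i=0}^Ig_ih_i=1$ for some bounded holomorphic $g_i$. The bounded holomorphic functions $K=\sum g_iK_i$ and $X=\sum g_iX_i$ satisfy
\[
(s-A_0)X(s)=B_1+B_2K(s),\qquad s\in\C_+ .
\]
After averaging with $\overline{K(\bar s)}$ and $\overline{X(\bar s)}$, we may assume that they are real for real $s$.

By the Paley--Wiener theorem, the formulas $\widehat u=K\widehat w$ and $\widehat y=X\widehat w$ define bounded causal operators, with $y\in L^2(\R_+;H_0^1(\Omega))$. Extended by zero for $t<0$, these functions satisfy $y'=A_0y+B_1w+B_2u$ on $\R$. Hence $y'\in L^2(\R;H^{-1}(\Omega))$ and $y(0)=0$.

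For uniqueness, the difference $v$ of two energy solutions satisfies $(s-A_0)\widehat v(s)=0$. Testing with $\overline{\widehat v(s)}$ gives $(\operatorname{Im}s)\|\widehat v(s)\|_2^2=0$, so $v=0$.
\end{proof}

Part (b) is contained in the next lemma, with $d_*=d_2$. No sign condition is imposed on the solution or on the control.

\begin{lemma}\label{nonex}
Assume $(i_1)$. Let $O$ be an open ball with $\overline O\subset\{x\in\Omega;\ 0<d(x)<d_*\}$. Let $f_0,\dots,f_N\in L^2((0,T)\times\Omega)$ vanish where $d<d_*$, and put $f=f_0+\sum_{i=1}^N\partial_if_i$. Then the problem $y'=A_0y+\chi_O+f$, $y(0)=0$, has no energy solution on $(0,T)$.
\end{lemma}

\begin{proof}
Lemmas \ref{agmon} and \ref{asym} do not involve $\omega_1$ or $\omega_2$. We use them with $\rho$ so small that $4\rho<d<d_*-15\rho$ on $\overline O$. Suppose that $y$ is an energy solution. Let $\zeta\ge0$ be smooth, equal to $1$ on $[0,T/2]$ and to $0$ near $T$. For large real $k$, the function $v=\int_0^Te^{-k^2t}\zeta y\,dt\in H_0^1(\Omega)$ satisfies
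\begin{equation}
(k^2-A_0)v=m\chi_O+\widetilde f+q,\qquad m\ge ck^{-2},\quad\|q\|_2\le Ce^{-Tk^2/2},\label{lap}
\end{equation}
where $\widetilde f=\int_0^Te^{-k^2t}\zeta f\,dt$.

We first show that finite energy forces $\Pi v$ to be very small. For $\xi=\log r<\log\rho$, the function $g=r^{(N-2)/2}v_j(r)$ belongs to $L^2(d\xi)$ by Hardy's inequality, and
\[
g''+\nu_j^2g=r^2(k^2-a)g-r^{(N+2)/2}q_j=:h .
\]
Here $e^{-\xi}h\in L^2(d\xi)$. No nonzero solution of $g''+\nu_j^2g=0$ is square integrable near $-\infty$. Therefore
\[
g(\xi)=\int_{-\infty}^\xi\frac{\sin\nu_j(\xi-\xi')}{\nu_j}\,h(\xi')d\xi',
\]
with the kernel $\xi-\xi'$ if $\nu_j=0$. Setting $k_1^2=k^2+\|a\|_\infty$, we obtain
\[
|g(\xi)|\le Ce^\xi\|q\|_2+k_1^2\int_{-\infty}^\xi(\xi-\xi')e^{2\xi'}|g(\xi')|d\xi' .
\]
Iteration gives
\[
|g|\le Cr\|q\|_2\sum_{i\ge0}\frac{(k_1r)^{2i}}{((2i+1)!!)^2}\le Cre^{k_1r}\|q\|_2 .
\]
The same bound, multiplied by $k_1^2$, holds for $g'$. Consequently
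\[
|\ell v|+\|\Pi v\|_{H^1(\B_\rho)}\le Ce^{2k-Tk^2/2}.
\]

Now $(k^2-S_0)v=m\chi_O+\widetilde f+q+(V_0+a)\Pi v$. Pairing with $\Psi_1(k)$ gives
\[
m\int_O\Psi_1dx=\ell_1v-\langle\widetilde f,\Psi_1\rangle-\langle q+(V_0+a)\Pi v,\Psi_1\rangle .
\]
By (\ref{lap}) and Lemma \ref{asym}(iii), the left-hand side is at least $ck^{-2}e^{-(d_*-2\rho)k}$. By (\ref{up}) and Hardy's inequality, the right-hand side is at most $Ce^{-(d_*-\rho)k}+Ce^{2k-Tk^2/2}$. This is a contradiction for large $k$.
\end{proof}

\section{The case of a Dirichlet boundary control\label{Bdry}}

Let $\Gamma_0\subset\Gamma$ be nonempty and relatively open. We extend $d$ continuously to $\overline\Omega$, set $d_\Gamma=\inf_{\Gamma_0}d$, and consider
\begin{equation}
y_t-\Delta y-\frac{\lambda y}{|x|^2}-a(x)y=\chi_{\omega_1}w\ \text{ in }(0,T)\times\Omega,\qquad y=\chi_{\Gamma_0}u\ \text{ on }(0,T)\times\Gamma,\qquad y(0)=0.\label{bc}
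\end{equation}
An energy solution is now a solution in $L^2(0,T;H^1(\Omega))\cap W^{1,2}(0,T;H^{-1}(\Omega))$. We denote by $\mathbf n$ the outward normal to $\Gamma$.

\begin{theorem}
Assume $(i_1)$, and let $\omega_1\subset\Omega$ be nonempty and open, with $d_1>0$.

(a) Suppose that some $x_0\in\Gamma_0$ satisfies $[0,x_0)\subset\Omega$, $x_0\cdot\mathbf n(x_0)>0$ and $|x_0|<d_1$. Then there is a bounded causal linear map
\[
w\mapsto(y,u),\qquad L^2(\R_+;W)\to L^2(\R_+;H^1(\Omega)\times L^2(\Gamma_0)),
\]
such that $y$ is an energy solution of (\ref{bc}) on $\R_+$.

(b) If $d_\Gamma>d_1$, there is a time independent $w\in W$ for which (\ref{bc}) has no energy solution, for any $T>0$ and any control $u$.
\end{theorem}

If $\Omega$ is strictly star-shaped, that is, $x\cdot\mathbf n>0$ on $\Gamma$, the hypothesis of (a) is simply $d_\Gamma<d_1$.

\medskip

\begin{proof}
(a) Take a ball of small radius $\eta$ centered at $x_0$ which meets $\Gamma$ only in $\Gamma_0$. We push the boundary outward inside this ball, to obtain a smooth domain $\Omega'\supset\Omega\cup\{x_0\}$, and we extend $a$ by zero. For small $t>0$, the point $(1+t)x_0$ lies in $\Omega'\setminus\overline\Omega$ and is joined to $0$ by a segment in $\Omega'$. Let $\omega_2\subset\Omega'\setminus\overline\Omega$ be a small ball centered at this point. Then $(i_3)$ holds in $\Omega'$, and $d_2\le|x_0|+\eta$.

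The part of a path between its first and last visits to the ball of radius $\eta$ can be replaced by a path in $\Omega$ of length at most $C\eta$. Hence $\dist_{\Omega'}(0,\omega_1)\ge d_1-C\eta$. For small $\eta$, Theorem \ref{Th0}(a) applies in $\Omega'$. We restrict its solution, which depends causally on $w$, to $\Omega$, and we take its trace as $u$.

(b) Let $d_1<d_*<d_{**}<d_\Gamma$, and let $w=\chi_O$, where $O$ is an open ball with $\overline O\subset\omega_1\cap\{d<d_*\}$. Let $\zeta$ be a Lipschitz function of $d(x)$, equal to $1$ for $d\le d_*$ and to $0$ for $d\ge d_{**}$. If $y$ were an energy solution of (\ref{bc}), then $\zeta y$ would have zero trace on $\Gamma$ and would be an energy solution of
\[
(\zeta y)'=A_0(\zeta y)+\chi_O-\nabla\zeta\cdot\nabla y-\operatorname{div}(y\nabla\zeta),\qquad(\zeta y)(0)=0 .
\]
This contradicts Lemma \ref{nonex}.
\end{proof}

\end{document}
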